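\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\esc}{\varepsilon_{\mathrm{sc}}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Sublinear Discrete Diffusion Sampling with Randomized Leaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

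\begin{document}
\maketitle

\begin{abstract}
Discrete diffusion models can update many tokens in one forward pass. Yet the known guarantees for general distributions over sequences of length $d$ use at least order $d$ passes, as many as autoregression. For masked diffusion this is unavoidable. We show that uniform diffusion can do better. Given polynomially accurate scores, we sample from \emph{any} distribution on $[q]^d$ to total variation error $\eps$ with $\wt O(q^{1/4}d^{3/4})$ score evaluations in expectation, where the dependence on $1/\eps$ is polylogarithmic. For a fixed vocabulary size $q$, the bound improves to $d^{1/2+o(1)}$ if the score is bounded, or if we stop at a constant noise level. In both settings the exponent $1/2$ is optimal.

We also prove a lower bound of $\wt\Omega(\min\{\sqrt{qd},d\})$. So in the worst case, uniform diffusion gains a power of $d$ over autoregression exactly when the vocabulary is smaller than the sequence length by a power of $d$. Our sampler takes leaps of random length, and launches them at state-dependent rates that cancel the discretization error.
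\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

A diffusion model produces a sample by repeatedly evaluating a learned score function, and the number of evaluations is the main cost of inference. For arbitrary data in $\mathbb R^d$, the standard sampler needs at most $\wt O(d)$ of them~\cite{BBDD24}. Gupta, Cai and Chen~\cite{GCC24} used randomized midpoints~\cite{SL19} to reach $\wt O(d^{5/12})$ for smooth data, and asked whether any algorithm can be sublinear in $d$ without smoothness. For Gaussian noise this has now been answered: $\wt\Theta(\sqrt d)$ evaluations are necessary~\cite{XP26} and sufficient~\cite{CCC26,WZ26}.

The question is more pressing for sequences of tokens. An autoregressive model already generates $d$ tokens with $d$ evaluations, and a main reason to use discrete diffusion~\cite{AJH21,CBD22,LME24} is the hope of using fewer. There are two standard forward processes. \emph{Masked} diffusion erases tokens, and it can require a number of evaluations essentially linear in $d$~\cite{CCL26,CW26}. \emph{Uniform} diffusion replaces tokens by random ones. Chen and Wang~\cite{CW26} showed that it can sample from a random code with $\wt O(\sqrt d)$ evaluations, but for general distributions the best bound has been $\wt O(d)$~\cite{CY24,DHW26}. To our knowledge, no sublinear bound was known even for binary tokens and exact scores.

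Our first result gives such a bound, with no assumption on the data.

\begin{theorem}[Informal, see Theorem~\ref{thm:general}]\label{thm:general-informal}
Let $\pi$ be any distribution on $[q]^d$, and suppose we have estimates of its uniform diffusion scores with inverse polynomial error. There is a sampler (Algorithm~\ref{alg:full}) whose output is $\eps$-close to $\pi$ in total variation, and which makes $\wt O(q^{1/4}d^{3/4})$ score evaluations in expectation.\footnote{$\wt O(\cdot)$ and $\wt\Omega(\cdot)$ hide powers of $\log(qd/\eps)$, and $\lesssim$ hides absolute constants. Logarithms are natural unless a base is shown.}
\end{theorem}

\noindent This counts all evaluations, and not only parallel rounds.

The Gaussian results above use \emph{early stopping}: their target is the data with a little noise added. With early stopping at a constant noise level, we obtain the same exponent $1/2$ for discrete data. It is in fact enough that the score is bounded, which is the discrete counterpart of smoothness.

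\begin{theorem}[Informal, see Theorem~\ref{thm:bounded} and Corollary~\ref{cor:early}]\label{thm:bounded-informal}
Suppose in addition that under $\pi$, each token takes each value with probability at least $1/L$ given the other tokens. Then
\[
\wt O\Bigl(\sqrt d\cdot e^{O(\sqrt{\log d\,\log L})}\Bigr)
\]
evaluations suffice, which is $\wt O(d^{1/2+o(1)})$ for $L=d^{o(1)}$. For arbitrary $\pi$, the same bound with $L=2q/\delta$ holds for sampling from $\pi$ noised for time $\delta\le 1$.
\end{theorem}

Finally, we show that the exponent $1/2$ cannot be improved, and that a polynomial dependence on the vocabulary size is necessary.

\begin{theorem}[Informal, see Theorem~\ref{thm:lower}]\label{thm:lower-informal}
At any inverse polynomial score accuracy, every sampler needs $\wt\Omega(\min\{\sqrt{qd},\,d\})$ evaluations on some distribution on $[q]^d$. This remains true with early stopping at a small constant time, and for distributions with $L=O(q)$.
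\end{theorem}

\noindent For $q\le\mathrm{poly}(d)$, Theorems~\ref{thm:general-informal} and~\ref{thm:lower-informal} show that $d^{1-\Omega(1)}$ evaluations suffice for all distributions if and only if $q\le d^{1-\Omega(1)}$. This threshold depends on how the data is tokenized. If the model is trained on tokens written as repeated bits, then every distribution can be sampled with $d^{1/2+o(1)}$ evaluations, with no noise left in the output (Corollary~\ref{cor:early}).

\subsection{Related work}

\paragraph{Discrete diffusion.} The usual sampler is tau-leaping~\cite{CBD22}, which freezes the score over a time step; see~\cite{RCRY25,DHW26} for its analysis. Chen and Ying~\cite{CY24} instead simulate the reverse process one jump at a time. These bounds are at least linear in $d$ in the worst case, although better ones hold when the tokens are weakly dependent~\cite{CCL26,DHW26}. The closest result to ours is the sampler of Chen and Wang~\cite{CW26}. It uses the fact that a random code is decided within one short range of noise levels, which it finds and then simulates finely. A general distribution has no such range.

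\paragraph{Gaussian noise and parallel sampling.} Polylogarithmic dependence on $1/\eps$ for Gaussian diffusion was obtained in~\cite{CCDR26}. The $\wt O(\sqrt d)$ samplers of~\cite{CCC26,WZ26} extrapolate the probability flow ODE by polynomials and correct the result by rejection sampling. They depend on smooth trajectories, which a discrete space does not have. Autospeculation~\cite{ABC25} samples in $\wt O(\sqrt d)$ parallel rounds, but makes many evaluations in each round.

\paragraph{Techniques.} Removing bias by randomizing the time step is the idea of the randomized midpoint method~\cite{SL19,GCC24}. Choosing a jump rate from the adjoint of a generator, so as to force a prescribed occupation measure, is the idea of the Restore process~\cite{WPRS21}. There the rate determines when a trajectory ends, and here it determines when one starts. Our telescoping over random subsets follows multilevel Monte Carlo~\cite{Gil08} and subsampling with control variates~\cite{BFR19}. The coarsest flow we use is the discrete probability flow of~\cite{ZYLX23}, and we bound prediction errors by a martingale argument in the style of~\cite{BBDD24}. The lower bound uses the random code of unknown rate introduced by Xun and Price~\cite{XP26}. The $\wt\Omega(\sqrt d)$ bound for uniform diffusion is due to~\cite{CW26}, and our addition is the growth with $q$.

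\section{Preliminaries}

\subsection{Uniform diffusion}

Let $d,q\ge2$ and $\eps\in(0,1/2)$. We write distributions as row vectors, and $u$ for the uniform distribution on $[q]$. The forward process starts at $X_0\sim\pi$ and redraws each position from $u$ at rate $1$, independently. The law of $X_t$ is
\[
p_t(z)=\sum_x\pi(x)K_t(z\mid x),\qquad K_t(z\mid x)=\prod_{i=1}^d\kappa_{t,x_i}(z_i),\qquad \kappa_{t,a}=e^{-t}\delta_a+(1-e^{-t})u .
\]
Let $z^{-i}$ denote $z$ without position $i$. Given $X_t^{-i}=z^{-i}$, let $\mu_i(t,z)$ be the conditional law of $X_{0,i}$, and let $\theta_i(t,z)$ be that of $X_{t,i}$. Neither depends on $z_i$, and
\begin{equation}\label{eq:theta}
\theta_i(t,z)=e^{-t}\mu_i(t,z)+(1-e^{-t})u .
\end{equation}
The \emph{score} at $(t,z)$ lists the ratios $p_t(z')/p_t(z)$ for all $z'$ that differ from $z$ in one position. These are the numbers $\theta_i(b)/\theta_i(z_i)$, so knowing the score is the same as knowing $\theta_1,\dots,\theta_d$. The forward equation reads
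\begin{equation}\label{eq:forward}
\partial_t\log p_t(z)=-\sum_{i=1}^d\frac{(\theta_i-u)(z_i)}{\theta_i(z_i)} .
\end{equation}

\subsection{Discretization by randomized leaps}

A \emph{generator} on $[q]$ is a matrix $A$ with nonnegative entries off the diagonal and zero row sums. Let $c(A)=\max_a|A(a,a)|$. For every vector $v$,
\begin{equation}\label{eq:gen-norm}
\norm{vA}_1\le2\sum_a|v(a)|\,|A(a,a)|\le2c(A)\norm v_1 .
\end{equation}
For a positive probability vector $\theta$ and a vector $F$ whose entries sum to zero, let $\Gen(\theta,F)$ be the generator that jumps from $a$ to $b$ at rate $(F(b)-F(a))_+/(q\theta(a))$. A direct calculation shows that $A=\Gen(\theta,F)$ satisfies
\begin{equation}\label{eq:gen}
\theta A=F,\qquad c(A)\le\frac{\norm F_1}{\min_a\theta(a)},\qquad \sum_a\theta(a)|A(a,a)|\le\norm F_1 .
\end{equation}
Let $\cA=\sum_{i\in S}A_i$ be the generator on $[q]^d$ that moves position $i$ according to $A_i$. If $A_i$ does not depend on $z_i$, then
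\begin{equation}\label{eq:adjoint}
\frac{(p_t\cA)(z)}{p_t(z)}=\sum_{i\in S}\frac{(\theta_iA_i)(z_i)}{\theta_i(z_i)} .
\end{equation}
One score evaluation therefore gives this ratio. By~\eqref{eq:forward}, the choice $S=[d]$ and $A_i=\Gen(\theta_i,\theta_i-u)$ reverses the diffusion. Simulating it directly is expensive, because the score must be evaluated again after each of up to order $d$ jumps.

If the $A_i$ are fixed matrices, then running $\cA$ needs no evaluations. A \emph{randomized leap} runs $\cA$ for an exponential time with rate $\Lambda$, written $\Exp(\Lambda)$. Its transition kernel is $R=\Lambda(\Lambda I-\cA)^{-1}$. So for any positive measure $p$, with $g=p\cA/p$,
\begin{equation}\label{eq:resolvent}
\bigl((\Lambda-g)\,p\bigr)R=\Lambda p .
\end{equation}
In words, suppose particles with density $p$ launch leaps at the rate $\Lambda-g(z)$. Then arrivals minus departures equal $p\cA$, exactly as if the particles were running $\cA$ continuously. The only requirement on the step size $1/\Lambda$ is that $\Lambda\ge g$.

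\subsection{Assumptions}

A \emph{query} at $(t,z)$ returns probability vectors $\wt\theta_1(t,z),\dots,\wt\theta_d(t,z)$, which are fixed measurable functions of $(t,z)$. This is one forward pass of the model. The error on a time range $[t_{\min},t_{\max}]$ is
\begin{equation}\label{eq:error}
\esc=\int_{t_{\min}}^{t_{\max}}\E_{z\sim p_t}\sum_{i=1}^d\norm{\wt\theta_i(t,z)-\theta_i(t,z)}_1\dd t .
\end{equation}

\begin{assumption}[Score Estimation Error]\label{ass:score}
Let $t_{\min}=\eps/(4d)$, $T=\log(4d/\eps)$ and $t_{\max}=T+1$. Then $\esc\le(\eps/(qd))^{C}$ for a sufficiently large absolute constant $C$.
\end{assumption}

\noindent An inverse polynomial score entropy loss~\cite{LME24} implies this assumption, by Cauchy--Schwarz. The next assumption is used only for Theorem~\ref{thm:bounded-informal}.

\begin{assumption}[Bounded Score]\label{ass:bounded}
For a known $L\ge q$, we have $\pi(x_i=a\mid x^{-i})\ge1/L$ for all $i$, $a$ and $x^{-i}$.
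\end{assumption}

\noindent Under Assumption~\ref{ass:bounded}, all entries of $\mu_i(t,z)$ are at least $1/L$, since it is an average of these conditional laws. We may assume that every estimate has the form~\eqref{eq:theta} for some probability vector $\wt\mu_i$, with entries at least $1/L$ when Assumption~\ref{ass:bounded} is in force. Indeed, replacing an estimate by the nearest such vector in $\ell_1$ at most doubles its error.

\section{Technical overview}

We first describe the sampler, and then explain the role of each of its parts.

\subsection{The sampler}\label{sec:sampler}

The main subroutine turns a sample of $p_{t_1}$ into a sample of $p_{t_0}$, where $0<t_1-t_0\le\min\{t_0,1\}$. Put
\[
\gamma=1-e^{-t_0},\qquad \beta=q/\gamma,\qquad \ell=C_1\log(qd/\eps),
\]
for a large absolute constant $C_1$. The subroutine has $k\ge0$ levels, with densities $1=s_0>s_1>\dots>s_k\ge1/d$ and $s_1\le1/2$.

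The \emph{state} consists of a time $t$, a sequence $z$, a filler sequence $\xi\in[q]^d$, and sets $[d]=S_0\supseteq S_1\supseteq\dots\supseteq S_k$. To \emph{draw} $S_j$ means to keep each element of $S_{j-1}$ independently with probability $s_j/s_{j-1}$. From the state we compute the following quantities, using $k+1$ queries.

\paragraph{Predictions and residuals.} Let $\wh\theta^0_i=u$ and $F^0_i(\vartheta)=\vartheta-u$. For $j=1,\dots,k$, let $y^j$ agree with $\xi$ on $S_j$ and with $z$ elsewhere, and let $h_j=-\log(1-s_j)$. For $i\in S_j$, define
\begin{equation}\label{eq:levels}
\begin{gathered}
\wh\theta^j_i=u+\frac{\wt\theta_i(t+h_j,y^j)-u}{1-s_j},\qquad
A^j_i=\Gen\bigl(\wh\theta^j_i,F^{j-1}_i(\wh\theta^j_i)\bigr),\\
F^j_i(\vartheta)=F^{j-1}_i(\vartheta)-\vartheta A^j_i .
\end{gathered}
\end{equation}
The \emph{prediction} $\wh\theta^j_i$ has the form~\eqref{eq:theta} at time $t$. The \emph{residual} $F^j_i(\theta_i)$ is the part of the flow at position $i$ that the first $j$ levels leave undone. Let $\sigma_j^2=\sum_{i\in S_j}c(A^j_i)^2$. Call $i\in S_j$ \emph{light} at level $j$ if $c(A^j_i)\le\sigma_j/\sqrt\beta$, and \emph{heavy} otherwise. Let $S_j'$ be the set of light positions.

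\paragraph{Weights.} For a list $\vartheta=(\vartheta_1,\dots,\vartheta_d)$ of positive probability vectors, and $m\le j$, put
\[
f^m_i(\vartheta)=\frac{F^m_i(\vartheta_i)(z_i)}{\vartheta_i(z_i)},\qquad D^m_j(\vartheta)=\frac1{s_j}\sum_{i\in S_j}f^m_i(\vartheta).
\]
Write $\wt\theta=\wt\theta(t,z)$, and define the base rates
\begin{gather*}
\Lambda_0=\frac{12\ell\sqrt d}{\gamma},\qquad\qquad \Lambda_j=\frac{12\ell\sqrt\beta\,\sigma_j}{s_j},\\
\Gamma_j=3\ell\Biggl(\biggl(\frac1{s_js_{j-1}}\sum_{i\in S_{j-1}}f^{j-1}_i(\wt\theta)^2\biggr)^{1/2}+\frac1{s_j}\max_{i\in S_{j-1}}|f^{j-1}_i(\wt\theta)|\Biggr)
\end{gather*}
for $j=1,\dots,k$, where an empty maximum is zero. The moves and their weights are as follows. In the last two rows there is one move for each listed $i$ and each token $b\ne z_i$.

\begin{center}
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
Move & Effect & Weight at $\vartheta$\\
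\midrule
\textsc{Time} & decrease $t$ by $\Exp(\Lambda_0)$ & $\Lambda_0+D^0_0(\vartheta)$\\
\textsc{Redraw}$_j$ & draw $S_j,\dots,S_k$ again & $\Gamma_j+D^{j-1}_j(\vartheta)-D^{j-1}_{j-1}(\vartheta)$\\
\textsc{Leap}$_j$ & run $s_j^{-1}\sum_{i\in S_j'}A^j_i$ for time $\Exp(\Lambda_j)$ & $\Lambda_j-s_j^{-1}\sum_{i\in S_j'}\bigl(f^{j-1}_i(\vartheta)-f^j_i(\vartheta)\bigr)$\\
\textsc{Heavy}$_j$ & set $z_i=b$, where $i\in S_j\setminus S_j'$ & $s_j^{-1}A^j_i(z_i,b)$\\
\textsc{Correct} & set $z_i=b$, where $i\in S_k$ & $s_k^{-1}\Gen\bigl(\vartheta_i,F^k_i(\vartheta_i)\bigr)(z_i,b)$\\
\bottomrule
\end{tabular}
\end{center}

\begin{algorithm}[H]
\caption{\textsc{OneInterval}}\label{alg:interval}
\textbf{Input parameters:} sequence $z$, times $t_0<t_1$, densities $s_1,\dots,s_k$, step limit $n_0$.
\begin{enumerate}
\item Set $t=t_1$. Draw $\xi$ uniformly, draw $S_1,\dots,S_k$, and make one \textsc{Time} move.
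\item While $t>t_0$ and fewer than $n_0$ moves have been made:
\begin{enumerate}
\item Compute the weights at $\vartheta=\wt\theta(t,z)$, and replace negative weights by zero.
\item Make one move, chosen with probability proportional to its weight. If all weights are zero, stop.
\end{enumerate}
\item Return $z$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[H]
\caption{\textsc{Sampler}}\label{alg:full}
\textbf{Input parameters:} accuracy $\eps$, densities and a step limit for each interval.
\begin{enumerate}
\item Split $[t_{\min},T]$ into $O(\log(d/\eps))$ intervals $[t_0,t_1]$ with $t_1-t_0\le\min\{t_0,1\}$.
\item Draw $z$ uniformly from $[q]^d$.
\item Apply Algorithm~\ref{alg:interval} on each interval, in decreasing order of time, and return the result.
\end{enumerate}
\end{algorithm}

\subsection{Long leaps without smoothness}

Identity~\eqref{eq:resolvent} is useful only if $g=p_t\cA/p_t$ is small. Since $g$ is a sum of $d$ terms, the obvious bound is of order $d$. But $p_t$ is a mixture of the product measures $K_t(\cdot\mid x)$. For each of these, the corresponding ratio is a sum of independent centered variables, and $g$ is the posterior average of these sums. At constant $q$ and $t$, and with bounded rates, this gives $g=\wt O(\sqrt d)$ with high probability, \emph{whatever $\pi$ is}.

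A leap can thus change about $\sqrt d$ tokens at once. We never need the score to stay stable during a leap, and in general it does not.

\subsection{Predicting the score on a random subset}

The generator of a leap may not depend on the positions that it moves. We therefore choose a random set $S$ of density $s$, hide its tokens behind filler, and query the result. This is a legitimate sample at a slightly higher noise level. We then move only the positions in $S$, at $1/s$ times the normal speed. The \textsc{Redraw} move compensates exactly for the randomness of $S$.

Posterior laws form a bounded martingale as the noise decreases. So on average over time, the prediction at a position is off by about $\sqrt s$. At constant $q$ and $t$, the leaps cost about $\sqrt{d/s}$ queries, and repairing the prediction error one token at a time costs about $d\sqrt s$. The choice $s=d^{-1/2}$ gives $d^{3/4}$. Tracking the dependence on $q$ and $t$ gives Theorem~\ref{thm:general-informal}.

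\subsection{Many levels}

The repair can itself be done by leaps, using a smaller set and hence a better prediction. Suppose consecutive densities are comparable. At level $j$ there are about $ds_j$ positions, each with a residual of about $\sqrt{s_j}$. Then $\sigma_j\approx s_j\sqrt d$, so $\Lambda_j\approx\sqrt d$ at every level. At $s_k=1/d$, the remaining repair also costs $\sqrt d$.

Rates cannot be negative, so a level can undo a coarser flow only by adding an opposing one. This can amplify later residuals by a factor $O(L)$ per level. Balancing $L^{O(k)}$ against the ratio $d^{1/k}$ between densities gives Theorem~\ref{thm:bounded-informal}.

\subsection{Lower bound}

Take a random code that uses only two of the $q$ tokens. Most corrupted positions are then recognizable, and only about $d/q$ are not. Given the noisy sequence, the log-likelihood of the true codeword therefore fluctuates by only about $\sqrt{d/q}$. Unless its typical value is this close to the logarithm of the code size, a query can be answered without reference to the code. The logarithm of the code size is hidden in a range of length order $d$, so the search takes about $\sqrt{qd}$ queries.

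\section{Discussion and Future Work}

We have shown that uniform diffusion admits sublinear sampling for every distribution over a small enough vocabulary. For fixed $q$, we determined the exponent of $d$ under early stopping or a bounded score.

We do not determine the exponent when both conditions are dropped; it lies between $1/2$ and $3/4$. The difficulty is at polynomially small noise, where a confident prediction requires fast jumps, and these are costly if the prediction is wrong. It is also open whether the factor $d^{o(1)}$ can be made polylogarithmic, and whether $\sqrt{qd}$ is attainable for all $q\le d$. We have not optimized the required score accuracy. For Gaussian noise its trade-off with the number of queries is known~\cite{CCC26,WZ26}, and a discrete analogue would be of interest.

\begin{thebibliography}{WPRS21}

\bibitem[ABC+25]{ABC25} N.~Anari et al. Parallel sampling via autospeculation. Preprint, 2025.

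\bibitem[AJH+21]{AJH21} J.~Austin, D.~Johnson, J.~Ho, D.~Tarlow, and R.~van den Berg. Structured denoising diffusion models in discrete state-spaces. \emph{NeurIPS}, 2021.

\bibitem[BBDD24]{BBDD24} J.~Benton, V.~De Bortoli, A.~Doucet, and G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}, 2024.

\bibitem[BFR19]{BFR19} J.~Bierkens, P.~Fearnhead, and G.~Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. \emph{Annals of Statistics}, 2019.

\bibitem[CBD+22]{CBD22} A.~Campbell, J.~Benton, V.~De Bortoli, T.~Rainforth, G.~Deligiannidis, and A.~Doucet. A continuous time framework for discrete denoising models. \emph{NeurIPS}, 2022.

\bibitem[CCC+26]{CCC26} F.~Chen, S.~Chen, S.~Chewi, J.~Lu, L.~Wang, and M.~S.~Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.

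\bibitem[CCDR26]{CCDR26} F.~Chen, S.~Chewi, C.~Daskalakis, and A.~Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.

\bibitem[CCL26]{CCL26} S.~Chen, K.~Cong, and J.~Li. Optimal inference schedules for masked diffusion models. 2026.

\bibitem[CW26]{CW26} S.~Chen and L.~Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.

\bibitem[CY24]{CY24} H.~Chen and L.~Ying. Convergence analysis of discrete diffusion model: exact implementation through uniformization. Preprint, 2024.

\bibitem[DHW26]{DHW26} D.~Dmitriev, Z.~Huang, and Y.~Wei. Efficient sampling with discrete diffusion models: sharp and adaptive guarantees. Preprint, 2026.

\bibitem[GCC24]{GCC24} S.~Gupta, L.~Cai, and S.~Chen. Faster diffusion sampling with randomized midpoints: sequential and parallel. arXiv preprint, 2024.

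\bibitem[Gil08]{Gil08} M.~B.~Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 2008.

\bibitem[HV93]{HV93} T.~S.~Han and S.~Verd\'u. Approximation theory of output statistics. \emph{IEEE Transactions on Information Theory}, 1993.

\bibitem[LME24]{LME24} A.~Lou, C.~Meng, and S.~Ermon. Discrete diffusion modeling by estimating the ratios of the data distribution. \emph{ICML}, 2024.

\bibitem[RCRY25]{RCRY25} Y.~Ren, H.~Chen, G.~Rotskoff, and L.~Ying. How discrete and continuous diffusion meet: comprehensive analysis of discrete diffusion models via a stochastic integral framework. \emph{ICLR}, 2025.

\bibitem[SL19]{SL19} R.~Shen and Y.~T.~Lee. The randomized midpoint method for log-concave sampling. \emph{NeurIPS}, 2019.

\bibitem[WPRS21]{WPRS21} A.~Q.~Wang, M.~Pollock, G.~Roberts, and D.~Steinsaltz. Regeneration-enriched Markov processes with application to Monte Carlo. \emph{Annals of Applied Probability}, 2021.

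\bibitem[WZ26]{WZ26} S.~Wang and X.~Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.

\bibitem[XP26]{XP26} Z.~Xun and E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

\bibitem[ZYLX23]{ZYLX23} P.~Zhang, H.~Yin, C.~Li, and X.~Xie. Formulating discrete probability flow through optimal transport. \emph{NeurIPS}, 2023.

\end{thebibliography}

\appendix

\paragraph{Roadmap.} Appendix~\ref{app:interval} shows that Algorithm~\ref{alg:interval} is correct for any choice of densities, and expresses its cost as an integral. Appendix~\ref{app:queries} bounds this integral and proves Theorems~\ref{thm:general-informal} and~\ref{thm:bounded-informal}. Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower-informal}. Appendix~\ref{app:helper} contains two general lemmas.

\section{Analysis of one interval}\label{app:interval}

We use the notation of Section~\ref{sec:sampler}. Let $\tau=t_1-t_0$, so that $\tau\le1$ and $\tau\le2\gamma$. Let $1/L$ be a lower bound on the entries of all $\theta_i$, $\wt\theta_i$ and $\wh\theta^j_i$ at times $t\ge t_0$. We can always take $L=\beta$, and under Assumption~\ref{ass:bounded} we can take the $L$ given there. Put $M=(5L)^k$.

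Let $G$ be the following measure on states, of total mass $\tau$. The time $t$ has Lebesgue measure on $(t_0,t_1)$. Given $t$, we take $z\sim p_t$, a uniform filler $\xi$, and freshly drawn sets, all three independent. We show that the algorithm visits states approximately according to $G$, multiplied by the total weight of their moves.

\subsection{Balance of the ideal weights}

\begin{lemma}[Residuals]\label{lem:residual}
Let $0\le j\le k$ and $i\in S_j$.
\begin{enumerate}
\item The objects $\wh\theta^j_i$ and $F^j_i$, and for $j\ge1$ also $A^j_i$, $S_j'$ and $\Lambda_j$, depend only on $t$, $\xi$, $S_1,\dots,S_j$ and the tokens of $z$ outside $S_j$.
\item We have $F^j_i(\wh\theta^j_i)=0$, and $F^j_i$ is $(5L)^j$-Lipschitz in $\ell_1$. For $j\ge1$, we have $c(A^j_i)\le M\norm{\wh\theta^j_i-\wh\theta^{j-1}_i}_1$.
\item On probability vectors $\vartheta_i$ with entries at least $1/L$, the function $f^j_i$ is $3L^2M$-Lipschitz in $\ell_1$. So is the vector of rates $\bigl(\Gen(\vartheta_i,F^j_i(\vartheta_i))(z_i,b)\bigr)_{b\ne z_i}$.
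\end{enumerate}
\end{lemma}

\begin{proof}
The sets are nested, so none of $y^1,\dots,y^j$ uses a token of $z$ in $S_j$. This gives the first claim.

The identity $F^j_i(\wh\theta^j_i)=0$ follows from~\eqref{eq:gen} and~\eqref{eq:levels}. The map $F^0_i$ is $1$-Lipschitz. By induction and~\eqref{eq:gen},
\[
c(A^j_i)\le L\norm{F^{j-1}_i(\wh\theta^j_i)}_1\le L(5L)^{j-1}\norm{\wh\theta^j_i-\wh\theta^{j-1}_i}_1\le2L(5L)^{j-1}.
\]
By~\eqref{eq:gen-norm}, the Lipschitz constant of $F^j_i$ is then at most $(1+4L)(5L)^{j-1}\le(5L)^j$.

Each function in the third claim is a quotient with denominator $\vartheta_i(z_i)\ge1/L$. Its numerator is $M$-Lipschitz and has $\ell_1$ norm at most $2M$. So its Lipschitz constant is at most $LM+2L^2M$.
\end{proof}

The \emph{ideal weight} $w$ of a move is its weight at the true vectors $\vartheta=\theta(t,z)$, with negative values kept. The predictions, the base rates and the effects of the moves remain those of the algorithm, computed from the estimates. The \emph{departures} of a move are the signed measure $wG$, and its \emph{arrivals} are the image of $wG$ under the move.

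Let $\nu$ be the law of the initial state at $t=t_1$ when the input has law $p_{t_1}$. We count the image of $\nu$ under the first move among the arrivals of \textsc{Time}.

\begin{lemma}[Exact Balance]\label{lem:balance}
With the ideal weights, total arrivals equal total departures on the states with $t\in(t_0,t_1)$. The arrivals with $t\le t_0$ have $z$-marginal $p_{t_0}$.
\end{lemma}

\begin{proof}
For each type of move we compute the \emph{net gain}, that is, the density of arrivals minus departures with respect to $G$. All $f^m_i$ and $D^m_j$ are evaluated at $\theta$.

\emph{Time.} This move changes only $t$. By~\eqref{eq:forward}, its departures have density $\Lambda_0p_t-\partial_tp_t$ in $(t,z)$. For $t\in[t_0,t_1)$, the mass that jumps from above $t$ to below $t$ is
\[
p_{t_1}e^{-\Lambda_0(t_1-t)}+\int_t^{t_1}(\Lambda_0p_r-\partial_rp_r)\,e^{-\Lambda_0(r-t)}\dd r=p_t .
\]
Taking $t=t_0$ proves the second claim. Since the jump is exponential, the arrivals at time $t$ have density $\Lambda_0p_t$. The net gain is therefore $-D^0_0$.

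\emph{Redraw.} Fix $t,z,\xi,S_1,\dots,S_{j-1}$. This determines $\Gamma_j$ and every $f^{j-1}_i$, and the mean of $D^{j-1}_j$ over $S_j$ is $D^{j-1}_{j-1}$. So the mean weight is $\Gamma_j$. The move draws the remaining sets from their conditional law under $G$, so its arrivals are $\Gamma_jG$. The net gain is $D^{j-1}_{j-1}-D^{j-1}_j$.

\emph{Leap and Heavy.} Fix the whole state except the tokens of $z$ in $S_j$. By Lemma~\ref{lem:residual}, this fixes $S_j'$, $\Lambda_j$ and all $A^j_i$. By~\eqref{eq:levels},
\[
\frac{(\theta_iA^j_i)(z_i)}{\theta_i(z_i)}=f^{j-1}_i-f^j_i .
\]
Hence, by~\eqref{eq:adjoint}, the weight of \textsc{Leap}$_j$ is $\Lambda_j-g$, where $g=p_t\cA/p_t$ and $\cA$ is the generator of the leap. By~\eqref{eq:resolvent}, its arrivals are $\Lambda_jG$ and its net gain is $g$. (If $\Lambda_j=0$, then $\cA=0$ and the weight is zero.) By~\eqref{eq:adjoint} again, a heavy position $i$ contributes the net gain $(f^{j-1}_i-f^j_i)/s_j$. Together these moves give $D^{j-1}_j-D^j_j$.

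\emph{Correct.} For $i\in S_k$, neither $\theta_i$ nor $F^k_i$ depends on $z_i$. By~\eqref{eq:gen} and~\eqref{eq:adjoint}, these moves have net gain $D^k_k$.

The sum of the net gains is
\[
-D^0_0+\sum_{j=1}^k\bigl(D^{j-1}_{j-1}-D^{j-1}_j\bigr)+\sum_{j=1}^k\bigl(D^{j-1}_j-D^j_j\bigr)+D^k_k=0 .\qedhere
\]
\end{proof}

\subsection{From ideal to actual weights}

Define the \emph{cost} of the interval by
\begin{equation}\label{eq:cost}
N=\int\biggl(\Lambda_0+\sum_{j=1}^k(2\Lambda_j+\Gamma_j)+\frac1{s_k}\sum_{i\in S_k}\norm{F^k_i(\theta_i)}_1\biggr)\dd G .
\end{equation}
Let $\wt w$ be the weight of a move at $\vartheta=\wt\theta$, so that the algorithm uses $\wt w_+$.

\begin{lemma}[Weight Error]\label{lem:weights}
Summing over all moves,
\[
\int\sum w\dd G\le N,\qquad\int\sum|\wt w_+-w|\dd G\le12(k+1)L^2M\esc+e^{-\ell}N .
\]
\end{lemma}

\begin{proof}
The weight of \textsc{Time} integrates to $\int\Lambda_0\dd G$, since $\sum_z\partial_tp_t(z)=0$. By the previous proof, those of \textsc{Redraw}$_j$ and \textsc{Leap}$_j$ integrate to $\int\Gamma_j\dd G$ and $\int\Lambda_j\dd G$. A heavy position has $c(A^j_i)\le\sqrt\beta\,c(A^j_i)^2/\sigma_j$, so the \textsc{Heavy}$_j$ moves have total weight at most $\sqrt\beta\sigma_j/s_j\le\Lambda_j$. For \textsc{Correct}, average over $z_i\sim\theta_i$ and use~\eqref{eq:gen}. This proves the first bound.

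For the second, use
\[
|\wt w_+-w|\le|\wt w-w|+\min\{w_-,\wt w_-\}.
\]
Under $G$ the sets are independent of $(t,z)$, so $s_j^{-1}\sum_{i\in S_j}\norm{\wt\theta_i-\theta_i}_1$ has integral at most $\esc$ for every $j$. By Lemma~\ref{lem:residual}, the terms $|\wt w-w|$ therefore contribute at most $(6+12k)L^2M\esc$. Only three types of move can have negative weight, and we treat each by Lemma~\ref{lem:bernstein}.

\emph{Leap.} Generate $z$ by first drawing $x\sim\pi$, and let
\[
V=\frac1{s_j}\sum_{i\in S_j'}\frac{(\kappa_{t,x_i}A^j_i)(z_i)}{\kappa_{t,x_i}(z_i)} .
\]
Since $p_t\cA=\sum_x\pi(x)K_t(\cdot\mid x)\cA$, the ratio $g$ is the conditional expectation of $V$ given the state.

Now condition on $x$ and on the whole state except the tokens in $S_j$. The summands of $V$ become independent. They are centered, because the rows of $A^j_i$ sum to zero. The entries of $\kappa_{t,x_i}$ are at least $1/\beta$, and $\norm{\kappa_{t,x_i}A^j_i}_1\le2c(A^j_i)$. So $V$ has variance at most $4\beta\sigma_j^2/s_j^2$. Each summand is at most $2\beta c(A^j_i)/s_j\le2\sqrt\beta\sigma_j/s_j$ in absolute value, since $i$ is light. Jensen's inequality and Lemma~\ref{lem:bernstein} give
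\[
\int w_-\dd G=\int(g-\Lambda_j)_+\dd G\le e^{-\ell}\int\Lambda_j\dd G .
\]

\emph{Time.} In the same way, $-D^0_0(\theta)=\partial_t\log p_t(z)$ is the conditional expectation of $\sum_i\bigl(1/(q\kappa_{t,x_i}(z_i))-1\bigr)$. Given $x$, these $d$ summands are independent, centered and bounded by $1/\gamma$. Hence $\int w_-\dd G\le e^{-\ell}\int\Lambda_0\dd G$.

\emph{Redraw.} Given $t,z,\xi,S_1,\dots,S_{j-1}$, the difference
\[
\wt w-\Gamma_j=\sum_{i\in S_{j-1}}f^{j-1}_i(\wt\theta)\Bigl(\frac{\mathbf 1\{i\in S_j\}}{s_j}-\frac1{s_{j-1}}\Bigr)
\]
is a sum of independent centered terms. The two expressions in the definition of $\Gamma_j$ bound its standard deviation and its individual terms. Hence $\int\wt w_-\dd G\le e^{-\ell}\int\Gamma_j\dd G$.
\end{proof}

\begin{lemma}[Guarantee for One Interval]\label{lem:interval}
Let $\bar N\ge\max\{N,1\}$ and $\eta\in(0,1)$ satisfy
\begin{equation}\label{eq:eta}
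12(k+1)L^2M\esc+e^{-\ell}\bar N\le\eta .
\end{equation}
Run Algorithm~\ref{alg:interval} with $n_0=\lceil\bar N/\eta\rceil$ on an input with law $p_{t_1}$. Its output is within $7\eta$ of $p_{t_0}$ in total variation, and it makes $O((k+1)\bar N)$ queries in expectation.
\end{lemma}

\begin{proof}
Let $P$ be the transition kernel of the algorithm, restricted to states with $t>t_0$. Let $E$ be the kernel that records $z$ when a move reaches $t\le t_0$. Put $H=\nu+(\sum\wt w_+)G$. By Lemma~\ref{lem:weights}, $H$ has mass at most $1+\bar N+\eta\le3\bar N$.

The signed measure $\nu+HP-H$ is arrivals minus departures for the weights $\wt w_+$. For the ideal weights it vanishes, by Lemma~\ref{lem:balance}. Passing to $\wt w_+$ changes the departures, and hence also the arrivals, by at most $\eta$ in total mass. So $\norm{\nu+HP-H}\le2\eta$, and likewise $\norm{HE-p_{t_0}}\le\eta$. Now apply Lemma~\ref{lem:green} with $\zeta=2\eta$. Each step uses at most $k+1$ queries.
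\end{proof}

\section{Query complexity}\label{app:queries}

\subsection{Prediction error}

\begin{lemma}[Prediction Error]\label{lem:prediction}
Suppose $t_0\ge t_{\min}$, $t_1\le T$ and $\esc\le L^{-3}$. For $0\le j\le k$,
\begin{equation}\label{eq:pred-abs}
\int\sum_{i\in S_j}\norm{\theta_i-\wh\theta^j_i}_1^2\dd G\lesssim\ell ds_j^2 .
\end{equation}
For $1\le j\le k$,
\begin{equation}\label{eq:pred-rel}
\frac1{s_j}\int\sum_{i\in S_j}\frac1q\sum_{a\in[q]}\biggl|\frac{\theta_i(a)}{\wh\theta^j_i(a)}-1\biggr|\dd G\lesssim d\sqrt{\ell\tau s_j}+1 .
\end{equation}
\end{lemma}

\begin{proof}
For $j=0$ the left side of~\eqref{eq:pred-abs} is at most $4d$. For $j\ge1$, write $s=s_j$, $h=h_j\le2s$ and $y=y^j$. At a fixed time $t$, the pair $(z,y)$ has the law of $(X_t,X_{t+h})$. Let
\[
\mu_i=\mu_i(t,z),\qquad\bar\mu_i=\mu_i(t+h,y),\qquad\bar\theta_i=e^{-t}\bar\mu_i+(1-e^{-t})u .
\]
Thus $\bar\theta_i$ is the prediction that exact scores would give. We first prove both bounds with $\bar\theta_i$ in place of $\wh\theta^j_i$. The pair $(\mu_i,\bar\mu_i)$ is independent of the event $i\in S_j$, so restricting a sum to $S_j$ multiplies its expectation by $s$.

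By the Markov property, $\E[\mu_i\mid y^{-i}]=\bar\mu_i$. Let $\phi$ be a function on probability vectors whose values lie in an interval of length $B$, and put $\Phi(t)=\E\phi(\mu_i(t,X_t))$. Then
\begin{equation}\label{eq:telescope}
\int_{t_0}^{t_1}\E[\phi(\mu_i)-\phi(\bar\mu_i)]\dd t=\int_{t_0}^{t_0+h}\Phi(t)\dd t-\int_{t_1}^{t_1+h}\Phi(t)\dd t\le2sB .
\end{equation}
When $\phi$ is the negative entropy, the integrand on the left is $\E\KL(\mu_i\,\|\,\bar\mu_i)$ and $B=\log q$. Pinsker's inequality gives $\int\E\norm{\theta_i-\bar\theta_i}_1^2\dd t\le4s\log q$, which yields~\eqref{eq:pred-abs}.

Next let $W_a=(\mu_i(a)+1/\beta)/(\bar\mu_i(a)+1/\beta)$. Since $(e^t-1)/q\ge1/\beta$, we have $|\theta_i(a)/\bar\theta_i(a)-1|\le|W_a-1|$. Also $\E W_a=1$, so Pinsker's inequality gives $(\E|W_a-1|)^2\le2\E[-\log W_a]$. Apply~\eqref{eq:telescope} to $\phi(\mu)=-\frac1q\sum_a\log(\mu(a)+1/\beta)$, for which $B=\log(1+\beta)\lesssim\ell$. We get
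\[
\int_{t_0}^{t_1}\frac1q\sum_a(\E|W_a-1|)^2\dd t\lesssim s\ell ,
\]
and Cauchy--Schwarz yields~\eqref{eq:pred-rel}.

It remains to account for the score error. By Bayes' rule,
\[
\Prob(i\in S_j\mid y)=\frac{s/q}{\theta_i(t+h,y)(y_i)}\le\frac{sL}q .
\]
Since $1-s\ge1/2$ and $h\le1$, it follows that
\[
\int\sum_{i\in S_j}\norm{\wh\theta^j_i-\bar\theta_i}_1\dd G\le\frac{2sL}q\,\esc\le sL\esc .
\]
This adds $O(sL\esc)=O(s)=O(ds^2)$ to the bound in~\eqref{eq:pred-abs}. Reciprocals are $L^2$-Lipschitz on $[1/L,1]$, so it adds at most $L^3\esc\le1$ to the bound in~\eqref{eq:pred-rel}.
\end{proof}

\subsection{Cost of one interval}

In this subsection we keep the hypotheses of Lemma~\ref{lem:prediction}. The first term of~\eqref{eq:cost} is always $\tau\Lambda_0\lesssim\ell\sqrt d$.

\begin{lemma}[General Distributions]\label{lem:cost-general}
If $\gamma<2(q/d)^{1/4}$, take $k=0$. Otherwise take $k=1$ and $s_1=\gamma^{-1}\sqrt{q/d}$. Then $N\lesssim\ell\min\{q^{1/4}d^{3/4},d\}$.
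\end{lemma}

\begin{proof}
For $k=0$, the last term of~\eqref{eq:cost} is at most $2d\tau\le4d\gamma$, and the claim follows.

In the other case $q<d$, and $s=s_1$ lies in $[1/d,1/2]$. The generator $A^1_i$ jumps from $a$ to $b$ at rate $(\wh\theta^1_i(b)-\wh\theta^1_i(a))_+/(q\wh\theta^1_i(a))$. Therefore
\begin{equation}\label{eq:first-level}
|A^1_i(a,a)|\le\frac1{q\wh\theta^1_i(a)}\le\frac1\gamma .
\end{equation}
So $\sigma_1\le\sqrt{|S_1|}/\gamma$, and
\[
\int\Lambda_1\dd G\lesssim\tau\cdot\frac{\ell\sqrt\beta}{s}\cdot\frac{\sqrt{ds}}\gamma\lesssim\ell\sqrt{\frac{qd}{\gamma s}}=\ell q^{1/4}d^{3/4}.
\]
Since $|f^0_i(\wt\theta)|\le1/\gamma$, we have $\int\Gamma_1\dd G\lesssim\ell(\sqrt{d/s}+1/s)\lesssim\ell\sqrt{d/s}$, which is no larger.

Finally, $F^1_i(\theta_i)=(\theta_i-\wh\theta^1_i)(I-A^1_i)$. By~\eqref{eq:gen-norm} and~\eqref{eq:first-level},
\[
\norm{F^1_i(\theta_i)}_1\le\norm{\theta_i-\wh\theta^1_i}_1+\frac2q\sum_a\biggl|\frac{\theta_i(a)}{\wh\theta^1_i(a)}-1\biggr| .
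\]
For the first part use~\eqref{eq:pred-abs}, Cauchy--Schwarz and $\int|S_1|\dd G=\tau ds$. For the second use~\eqref{eq:pred-rel}. The last term of~\eqref{eq:cost} is then $O(d\sqrt{\ell\gamma s}+1)=O(\sqrt\ell\,q^{1/4}d^{3/4})$.
\end{proof}

\begin{lemma}[Bounded Score]\label{lem:cost-bounded}
Suppose Assumption~\ref{ass:bounded} holds with $5L\le d$. Take $k=\lceil\sqrt{\log d/\log(5L)}\,\rceil$ and $s_j=d^{-j/k}$. Then
\[
N\lesssim k\ell^{3/2}\sqrt d\,\exp\bigl(4\sqrt{\log d\,\log(5L)}\bigr).
\]
\end{lemma}

\begin{proof}
We have $(\log d)/k\ge\frac12\sqrt{\log d\log(5L)}\ge\frac12\log10$, so $s_1\le1/2$ as required. By Lemma~\ref{lem:residual} and the inclusion $S_j\subseteq S_{j-1}$,
\[
\sigma_j^2\le2M^2\sum_{i\in S_j}\norm{\theta_i-\wh\theta^j_i}_1^2+2M^2\sum_{i\in S_{j-1}}\norm{\theta_i-\wh\theta^{j-1}_i}_1^2 .
\]
So $\int\sigma_j^2\dd G\lesssim M^2\ell ds_{j-1}^2$ by~\eqref{eq:pred-abs}. Cauchy--Schwarz and $\beta\tau\le2q\le2L$ now give
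\[
\int\Lambda_j\dd G\lesssim\frac{\ell\sqrt{\beta\tau}}{s_j}\,M\sqrt{\ell d}\,s_{j-1}\lesssim\ell^{3/2}LMd^{1/2+1/k}.
\]

Next, $\Gamma_j\le6\ell s_j^{-1}\bigl(\sum_{i\in S_{j-1}}f^{j-1}_i(\wt\theta)^2\bigr)^{1/2}$, and $|f^{j-1}_i(\wt\theta)|\le LM\norm{\wt\theta_i-\wh\theta^{j-1}_i}_1$. The bound~\eqref{eq:pred-abs} at level $j-1$ still holds with $\wt\theta_i$ in place of $\theta_i$, because
\[
\int\sum_{i\in S_{j-1}}\norm{\wt\theta_i-\theta_i}_1^2\dd G\le2s_{j-1}\esc\le2ds_{j-1}^2 .
\]
Hence $\int\Gamma_j\dd G\lesssim\ell^{3/2}LMd^{1/2+1/k}$ as well.

Since $\norm{F^k_i(\theta_i)}_1\le M\norm{\theta_i-\wh\theta^k_i}_1$ and $s_k=1/d$, the last term of~\eqref{eq:cost} is at most a constant times
\[
\frac M{s_k}\sqrt{\tau ds_k}\,\sqrt{\ell ds_k^2}\le M\sqrt{\ell d}.
\]
Altogether $N\lesssim k\ell^{3/2}(5L)^{k+1}d^{1/2+1/k}$. Our choice of $k$ gives
\[
(5L)^{k+1}d^{1/k}\le(5L)^2\exp\bigl(2\sqrt{\log d\log(5L)}\bigr)\le\exp\bigl(4\sqrt{\log d\log(5L)}\bigr).\qedhere
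\]
\end{proof}

\subsection{End-to-end analysis}

\begin{theorem}[Sampling Arbitrary Distributions]\label{thm:general}
Let $\pi$ be any distribution on $[q]^d$, and suppose Assumption~\ref{ass:score} holds. With suitable parameters, Algorithm~\ref{alg:full} returns a sample whose law is within $\eps$ of $\pi$ in total variation, and its expected number of queries is
\[
\wt O\bigl(\min\{q^{1/4}d^{3/4},\,d\}\bigr).
\]
\end{theorem}

\begin{theorem}[Sampling with a Bounded Score]\label{thm:bounded}
If Assumption~\ref{ass:bounded} also holds, the same accuracy is achieved with expected number of queries
\[
\wt O\Bigl(\sqrt d\,\exp\bigl(4\sqrt{\log d\,\log(5L)}\bigr)\Bigr).
\]
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:general} and~\ref{thm:bounded}]
For Theorem~\ref{thm:general}, use the densities of Lemma~\ref{lem:cost-general}, and take $L=\beta$ on each interval. For Theorem~\ref{thm:bounded}, use those of Lemma~\ref{lem:cost-bounded}. Here we may assume $5L\le d$, since otherwise Theorem~\ref{thm:general} is stronger. In either case let $\bar N$ be the bound on $N$ given by the lemma, which does not depend on $\pi$.

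Let $m=O(\log(d/\eps))$ be the number of intervals, and set $\eta=\eps/(14m)$ and $n_0=\lceil\bar N/\eta\rceil$. The numbers $k$, $L$, $M$, $1/\eta$ and $\bar N/\ell^{3/2}$ are bounded by absolute powers of $qd/\eps$. Choosing first $C_1$ and then $C$ large enough therefore ensures both~\eqref{eq:eta} and $\esc\le L^{-3}$.

A union bound over the positions gives $\TV(p_T,u^{\otimes d})\le de^{-T}=\eps/4$ and $\TV(p_{t_{\min}},\pi)\le dt_{\min}=\eps/4$. By Lemma~\ref{lem:interval} and the data processing inequality, the total error is at most $\eps/2+7m\eta=\eps$.

The input to each interval is likewise within $\eps$ of $p_{t_1}$. Compared with an exact input, this adds at most $\eps n_0=O(m\bar N)$ steps in expectation. The expected total number of queries is thus $O((k+1)m^2\bar N)$.
\end{proof}

\begin{corollary}[Early Stopping and Binary Encoding]\label{cor:early}
Let $\pi$ be any distribution on $[q]^d$.
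\begin{enumerate}
\item Let $\delta\in(0,1]$, and suppose Assumption~\ref{ass:score} holds with its time range shifted by $\delta$. Then $p_\delta$ can be sampled to error $\eps$ within the bound of Theorem~\ref{thm:bounded}, with $L=2q/\delta$.
\item Write each token in binary and repeat each bit $\Theta(\log(qd/\eps))$ times, giving strings of length $d'=\wt O(d)$. Given scores for the encoded distribution that are accurate as in the first part, with $\delta=1$ and target error $\eps/2$, the distribution $\pi$ itself can be sampled to error $\eps$ with $\wt O\bigl(\sqrt d\,e^{O(\sqrt{\log d'})}\bigr)$ expected queries.
\end{enumerate}
\end{corollary}

\begin{proof}
By~\eqref{eq:theta} and $1-e^{-\delta}\ge\delta/2$, the law $p_\delta$ satisfies Assumption~\ref{ass:bounded} with $L=2q/\delta$. Its score at time $t$ is the score of $\pi$ at time $t+\delta$. This proves the first part.

For the second, sample the encoded distribution at noise time $1$, to error $\eps/2$. At this time each bit has been flipped independently with probability $(1-e^{-1})/2<1/3$. By Hoeffding's inequality and a union bound, majority votes recover all tokens except with probability $\eps/2$.
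\end{proof}

\section{Lower bound}\label{app:lower}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $d$ be sufficiently large, and let $q\ge2$, $\delta\in[0,1/100]$ and $\eps_0,t_{\min}\in(0,1)$. Consider a randomized adaptive algorithm with the following property. For every $\pi$ on $[q]^d$, and all estimates whose error~\eqref{eq:error} on $[t_{\min},\infty)$ is at most $\eps_0$, it makes at most $Q$ queries in expectation, and its output is within $1/4$ of $p_\delta$ in total variation. Then
\[
Q\gtrsim\frac{\min\{\sqrt{qd},\,d\}}{\log^2\bigl(qd/(\eps_0t_{\min})\bigr)} .
\]
\end{theorem}

\noindent The case $\delta=0$ is sampling from $\pi$ itself. The law $p_{1/100}$ satisfies Assumption~\ref{ass:bounded} with $L=200q$, and its scores are those of $\pi$ shifted in time. So the bound also applies to samplers that work only under that assumption.

\begin{proof}
In this proof, let $\ell=C_2\log(qd/(\eps_0t_{\min}))$ for a large constant $C_2$, and let $\gamma_t=1-e^{-t}$. Then $q/\gamma_t\le e^\ell$ for $t\ge t_{\min}$.

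\emph{The instance.} Let $\pi^0$ be uniform on $\{1,2\}^d$, and let $p^0_t$ and $\theta^0_i$ be the associated objects. Choose $R$ uniformly from $\{1,\dots,\lfloor d/10\rfloor\}$, and put $\rho=R\log2$. Let $\pi$ be the empirical distribution of $e^\rho$ independent \emph{codewords} drawn from $\pi^0$.

Fix $t\ge t_{\min}$ and $z$. Let $n(z)$ be the number of positions with $z_i\in\{1,2\}$, and put
\[
\omega=\frac{\gamma_t/q}{e^{-t}+2\gamma_t/q},\qquad W_x=\frac{K_t(z\mid x)}{p^0_t(z)}=(2\omega)^{r}\bigl(2(1-\omega)\bigr)^{n(z)-r},
\]
where $x\in\{1,2\}^d$ differs from $z$ in $r$ of these positions. We have $\E_{x\sim\pi^0}W_x=1$. Under the posterior law $W_x\pi^0(x)$, the count $r$ is binomial with parameters $n(z)$ and $\omega$. Let $I(t,z)$ be the posterior mean of $\log W_x$. It equals $n(z)$ times a number in $[0,\log2]$ that does not depend on $z$.

Put $v=2d/q+\ell$, and call $z$ \emph{typical} if $\omega n(z)\le v$. Under $p_t$, the variable $\omega n(z)$ is a sum of independent terms in $[0,1]$, with mean $d\gamma_t/q$. By a Chernoff bound, $z$ is typical with probability at least $1-e^{-\ell}$.

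The function $\log W_x$ is affine in $r$, with slope at most $\log(q/\gamma_t)\le\ell$ in absolute value. Let $\Delta=C_3\ell^{3/2}\sqrt v$ for a large constant $C_3$. If $\omega n(z)\le v+1$, Bernstein's inequality gives
\begin{equation}\label{eq:spectrum}
|\log W_x-I(t,z)|\le\Delta\quad\text{with posterior probability at least }1-e^{-\ell}.
\end{equation}

\emph{The estimates.} By default a query is answered with $\theta^0$. There are two exceptions, both for $t\ge t_{\min}$ and typical $z$.
\begin{enumerate}
\item If $|I-\rho|\le4\Delta$, the answer is exact.
\item If $I>\rho+4\Delta$ and exactly one codeword $x$ in the list has $W_x\ge e^{\rho+3\Delta}$, the answer is $\wt\theta_i=\kappa_{t,x_i}$.
\end{enumerate}

\emph{Accuracy.} Fix $R$ and $t\ge t_{\min}$. We show that the integrand of~\eqref{eq:error} has expectation $O(de^{-\ell})$ over the codewords. Atypical $z$ contribute at most $2de^{-\ell}$.

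Let $B$ be the set of typical $z$ with $I<\rho-4\Delta$, and let $B'$ be the set of sequences within Hamming distance $1$ of $B$. On $B'$ we have $I\le\rho-3\Delta$, and~\eqref{eq:spectrum} applies. The ratio $p_t(z)/p^0_t(z)$ is the average of $W_x$ over the codewords. As in the soft covering lemma~\cite{HV93}, split $W_x$ according to whether it exceeds $e^{\rho-2\Delta}$. The large part has mean at most $e^{-\ell}$ by~\eqref{eq:spectrum}. The average of the small part has variance at most $e^{-2\Delta}$. Hence
\[
\E|p_t(z)-p^0_t(z)|\le3e^{-\ell}p^0_t(z)\qquad\text{for }z\in B'.
\]
For each fixed $z^{-i}$, the triangle inequality gives $p_t(z^{-i})\norm{\theta_i-\theta^0_i}_1\le2\sum_{z_i}|p_t(z)-p^0_t(z)|$. Sum this over $i$ and over those $z^{-i}$ that extend to a point of $B$. It follows that $B$ contributes at most $6de^{-\ell}$.

Now consider typical $z$ with $I>\rho+4\Delta$. By symmetry, suppose $z$ is generated from the first codeword $x$. Given $z$, this codeword has the posterior law above, and the others are independent with law $\pi^0$. By~\eqref{eq:spectrum} and Markov's inequality, with probability at least $1-2e^{-\ell}$ we have $W_x\ge e^{\rho+3\Delta}$, while the values of $W$ at the other codewords sum to at most $e^{\rho+\Delta}$. The answer is then $\kappa_{t,x_i}$. Omitting position $i$ changes posterior odds by a factor of at most $q/\gamma_t$, so $\norm{\theta_i-\kappa_{t,x_i}}_1\le2e^{\ell-2\Delta}\le2e^{-\ell}$. These $z$ also contribute $O(de^{-\ell})$.

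The integrand is moreover always at most $2de^{-t}$. So the expected error on $[t_{\min},\infty)$ is $O(d\ell e^{-\ell})\le\eps_0/100$, and the error is at most $\eps_0$ with probability at least $0.99$.

\emph{Hardness.} Say that a run \emph{succeeds} if it makes at most $10Q$ queries, and outputs a sequence within Hamming distance $d/10$ of a codeword. By Markov's inequality, a sample of $p_\delta$ is this close to a codeword with probability at least $0.9$. So on our random instance, the algorithm succeeds with probability at least $0.99\,(0.9-0.25-0.1)>1/2$.

On the other hand, fix the coins of the algorithm, and run it for at most $10Q$ queries with every answer equal to $\theta^0$. The queries and the output of this run do not depend on the instance. A fixed query meets the first exception with probability $O(\Delta/d)$ over $R$. By Markov's inequality and a union bound, it meets the second with probability at most $e^{-3\Delta}\le1/d$. Hence the real run agrees with this one except with probability $O(Q\Delta/d)$. By Hoeffding's inequality, a fixed output is within $d/10$ of some codeword with probability at most $2^{d/10}e^{-0.32d}\le e^{-d/4}$.

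Therefore $1/2\le O(Q\Delta/d)+e^{-d/4}$, and $Q\gtrsim d/\Delta\gtrsim\min\{\sqrt{qd},d\}/\ell^2$.
\end{proof}

\section{Helper lemmas}\label{app:helper}

\begin{lemma}\label{lem:bernstein}
Let $V$ be a sum of independent centered variables, each bounded by $b$ in absolute value, with total variance at most $\sigma^2$. If $\ell\ge2$ and $\Lambda\ge3\ell(\sigma+b)$, then $\E(|V|-\Lambda)_+\le e^{-\ell}\Lambda$.
\end{lemma}

\begin{proof}
Bernstein's inequality gives $\Prob(|V|>r(\sigma+b))\le2e^{-r/3}$ for $r\ge1$. Integrating over $r\ge3\ell$ bounds the expectation by $6(\sigma+b)e^{-\ell}\le e^{-\ell}\Lambda$.
\end{proof}

The last lemma turns approximate balance into a guarantee for an absorbed Markov chain. For a signed measure, $\norm\cdot$ denotes the total mass of its absolute value.

\begin{lemma}\label{lem:green}
A chain starts from a probability measure $\nu$. At each step it either continues according to a kernel $P$, or stops with an output according to a kernel $E$, or fails; thus $P\mathbf 1+E\mathbf 1\le\mathbf 1$. If it fails, or has not stopped after $n_0$ steps, its output is arbitrary. Suppose a finite nonnegative measure $H$ and a probability measure $p$ satisfy
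\[
\norm{\nu+HP-H}\le\zeta,\qquad\norm{HE-p}\le\zeta .
\]
Then the output is within $2\zeta+\norm H/n_0$ of $p$ in total variation, and the expected number of steps is at most $\norm H+n_0\zeta$.
\end{lemma}

\begin{proof}
Put $\psi=\nu+HP-H$. For every $n\ge1$,
\begin{equation}\label{eq:green}
\sum_{r<n}\nu P^r=H-HP^n+\sum_{r<n}\psi P^r .
\end{equation}
Taking total masses at $n=n_0$ bounds the expected number of steps.

The chain stops at most once, so the kernel $\sum_{r\ge0}P^rE$ has mass at most $1$ from every state. In particular $\sum_n\norm{HP^nE}\le\norm H$, and some $n\in\{1,\dots,n_0\}$ has $\norm{HP^nE}\le\norm H/n_0$. Applying $E$ to~\eqref{eq:green} for this $n$ gives
\[
\Bigl\lVert\sum_{r<n}\nu P^rE-p\Bigr\rVert\le2\zeta+\frac{\norm H}{n_0}.
\]
The law of the output is a probability measure that dominates $\sum_{r<n}\nu P^rE$, so its total variation distance from $p$ obeys the same bound.
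\end{proof}

\end{document}
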